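\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}

\title{A short proof of stability for the explicit-implicit discretization of the Euler-Lagrange ODE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Accelerated optimization methods of order $p$ can be modeled by an Euler-Lagrange ordinary differential equation (ODE), but the naive discretization of this ODE is known to break down. Walker and Zhang stated that, on an $L$-smooth strongly convex quadratic with step size $\delta$, it has stable end behavior when $p=2$, and behaves stably for $k<K=(\frac{4}{CLp^2\delta^p})^{\frac1{p-2}}$ when $p>2$. We replace their eigenvalue analysis by a single determinant identity. The identity gives the exact range in which the update matrix has spectral radius at most $1$. This range ends a bounded number of steps before $K$, so the stated bound is slightly too large as a claim about eigenvalues. We then show by a short energy argument that it is correct for the iterates: at every $k<K$, the distance to the minimizer obeys a decreasing upper bound with a constant independent of the objective and the step size.
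\end{abstract}

\section{Introduction}
Differential equations are now a standard tool for studying acceleration. Su et al.\ identified the ODE behind Nesterov's method \cite{su}, and Wibisono et al.\ placed it in a family of Euler-Lagrange equations with convergence rate $O(1/t^p)$ \cite{wwj}. They also observed that the naive discretization of this family first approaches the minimizer and later moves away from it. Walker and Zhang located this transition for quadratic objectives by computing the eigenvalues of the update matrix \cite[Theorem 3.1]{wz}. We know of no other proof of their theorem.

Related instabilities have since been studied by Ushiyama et al., who showed that a bounded stability domain cancels the gain from speeding up time in the ODE \cite{usm}, and by Duruisseaux and Leok, who control the instability in practice by resetting time \cite{dl}. The work closest to ours is that of Orvieto \cite{orvieto}, which builds on Flammarion and Bach \cite{fb}. Orvieto used the modified energy of the St\"ormer-Verlet method \cite{hlw} to prove an $O(1/k^2)$ rate on quadratics for a specially weighted heavy-ball method whose step sizes stay below $4/L$. We borrow the cross term of that energy and apply it to a method whose effective step size grows. Our aim is a proof of the theorem of Walker and Zhang that can be checked quickly and in full.

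\subsection{Problem Setting}
We minimize
\begin{equation}\label{eq:f}
f(x)=\tfrac12(x-x^*)^TA(x-x^*),\qquad x\in\R^d,
\end{equation}
where $A$ is symmetric and its eigenvalues lie in $(0,L]$. All norms are Euclidean.

\subsection{A Continuous Time Solution}
For $C>0$ and real $p\ge2$, the Euclidean form of the ODE in \cite{wwj} is the system
\begin{equation}\label{eq:ode}
\dot X_t=\frac pt(Z_t-X_t),\qquad \dot Z_t=-Cpt^{p-1}\nabla f(X_t).
\end{equation}
Its convergence rate comes from the fact that $\frac12\|Z_t-x^*\|^2+Ct^pf(X_t)$ does not increase.

\subsection{Discretization Scheme}
Let $\delta>0$, $t=\delta k$ and $\epsilon=\delta^p$. The explicit-implicit (naive) Euler method for \eqref{eq:ode} is
\begin{equation}\label{eq:scheme}
x_{k+1}=x_k+\frac pk(z_k-x_k),\qquad z_{k+1}=z_k-Cp\epsilon(k+1)^{p-1}\nabla f(x_{k+1}).
\end{equation}
Since the update is undefined at $k=0$, we start from arbitrary $x_j,z_j$ at a fixed index $j\ge1$, such as $j=1$ or $j=\lfloor p\rfloor+1$. We write $u_k=(x_k-x^*,z_k-x^*)$, so that $u_{k+1}=M_ku_k$ for a matrix $M_k$. For $p>2$ we set
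\begin{equation*}
K=\left(\frac{4}{CLp^2\epsilon}\right)^{\frac1{p-2}}.
\end{equation*}

\subsection{Our Contribution}
Under the assumptions $\delta<1/L$, $C\epsilon L<1$ and $k>p$, the theorem of Walker and Zhang asserts (a) stable end behavior for $p=2$, and (b) stable behavior on the range $k<K$ for $p>2$. Their proof measures stability by the spectral radius $R(M_k)$, which serves as a test for whether the iterates stay under control. We treat both meanings.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & $p=2$ & $p>2$\\ \hline
Eigenvalues (Theorem \ref{thm:eig}) & $R(M_k)\to1$ & $R(M_k)\le1$ if $CLp^2\epsilon(k+1)^{p-1}\le4k-2p$\\ \hline
Iterates (Theorem \ref{thm:iter}) & $x_k\to x^*$ & decreasing bound on $\|x_k-x^*\|$ for all $k<K$\\ \hline
\end{tabular}
\end{center}

The first row takes a few lines and replaces the appendix of \cite{wz}. It needs no formula for the eigenvalues and no inequalities between radicals. It also shows that (b), read as $R(M_k)\le1$, is false at the last few indices before $K$, so that this reading can only be proved in corrected form. The second row recovers the entire stated range $k<K$ for the iterates themselves. We never use $\delta<1/L$, and we use $C\epsilon L<1$ only when $p=2$.

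\section{Our Approach}
We first fix the two notions of stability, following \cite[Section 2]{wz}.

\begin{definition}
Let $R(M_k)$ be the largest modulus of an eigenvalue of $M_k$, and write $R(M_\infty)=\lim_{k\to\infty}R(M_k)$.
\begin{enumerate}[label=(\alph*)]
\item In terms of \textbf{eigenvalues}, step $k$ is stable if $R(M_k)\le1$, and the end behavior is stable if $R(M_\infty)=1$.
\item In terms of \textbf{iterates}, the method is converging on a range of $k$ if $\|x_k-x^*\|$ has a decreasing upper bound there.
\end{enumerate}
\end{definition}

On a finite range, (b) has content only if the bound is uniform in the problem data, and ours will be. The two notions need separate proofs, because $R(M_k)<1$ does not imply $\|M_ku\|\le\|u\|$. For this reason we make no use of \cite[Proposition 2.2]{wz}, which passes from one to the other. As in \cite{wz}, we work with one coordinate at a time.

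\begin{proposition}\label{prop:oned}
Place the origin at $x^*$ and use an orthonormal eigenbasis of $A$. The coordinate belonging to an eigenvalue $\lambda$ then satisfies
\begin{equation}\label{eq:scalar}
x_{k+1}=(1-a_k)x_k+a_kz_k,\qquad z_{k+1}=z_k-b_{k+1}x_{k+1},
\end{equation}
where $a_k=p/k$ and $b_k=Cp\epsilon\lambda k^{p-1}$.
\end{proposition}
\begin{proof}
In these coordinates, $\nabla f$ multiplies each entry by its eigenvalue. Substitute this in \eqref{eq:scheme}.
\end{proof}

In particular, $M_k$ splits into $2\times2$ blocks, and $R(M_k)$ is the largest of their spectral radii.

\section{Explicit-Implicit Euler Method}
We begin with the eigenvalues. The test in Step 2 below is the degree-two case of the classical Schur-Cohn criterion \cite{elaydi}, familiar from the analysis of Polyak's heavy-ball method \cite{polyak}. We include its proof.

\begin{theorem}\label{thm:eig}
Let $f$ be as in \eqref{eq:f}, and let $k>p$.
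\begin{enumerate}[label=(\alph*)]
\item If $p=2$ and $C\epsilon L<1$, then $R(M_k)=\sqrt{1-2/k}$ for all large $k$. Hence $R(M_\infty)=1$.
\item For every $p\ge2$, we have $R(M_k)\le1$ whenever
\begin{equation}\label{eq:exact}
CLp^2\epsilon(k+1)^{p-1}\le4k-2p.
\end{equation}
If $L$ is the largest eigenvalue of $A$, this condition is also necessary.
\end{enumerate}
\end{theorem}

\begin{proof}~\\
\textbf{Step 1.}\\
With $a=a_k\in(0,1)$ and $b=b_{k+1}>0$, the block given by \eqref{eq:scalar} is
\begin{equation*}
M=\begin{bmatrix}1-a&a\\-b(1-a)&1-ab\end{bmatrix},\qquad \det M=1-a,\qquad \tr M=2-a-ab.
\end{equation*}
Its eigenvalues $\mu_1,\mu_2$, ordered so that $|\mu_2|\le|\mu_1|$, therefore satisfy
\begin{equation}\label{eq:det}
(1-\mu_1^2)(1-\mu_2^2)=(1+\det M)^2-(\tr M)^2=ab\,(4-2a-ab).
\end{equation}

\noindent\textbf{Step 2.}\\
Since $0<\det M<1$, we have $|\mu_2|<1$. The left side of \eqref{eq:det} thus has the sign of $1-|\mu_1|$: this is clear for real eigenvalues, and for a conjugate pair both quantities are positive. So $R(M)\le1$ exactly when $ab\le4-2a$. This is \eqref{eq:exact} with $\lambda$ in place of $L$, and (b) follows from $\lambda\le L$.

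\medskip
\noindent\textbf{Step 3.}\\
For $p=2$, we have $\det M\to1$ and $\tr M\to2-4C\epsilon\lambda\in(-2,2)$. The eigenvalues are eventually a conjugate pair, of modulus $\sqrt{\det M}=\sqrt{1-2/k}$. This proves (a).
\end{proof}

\begin{remark}\label{rem:gap}
For $p>2$, condition \eqref{eq:exact} says that $k+r_k\le K$, where
\begin{equation*}
r_k=(k+1)\left(\frac{2k+2}{2k-p}\right)^{\frac1{p-2}}-k>1,\qquad \lim_{k\to\infty}r_k=\frac{3p-2}{2(p-2)}.
\end{equation*}
So $R(M_k)\le1$ throughout $p<k<K$, except on a final stretch whose length is bounded in terms of $p$ alone. When $L$ is the largest eigenvalue of $A$, the last index of this range is always an exception. The discrepancy arises in \cite[Appendix A.4]{wz}, where the implications lead from stability to $k<K$, while the conclusion is their converse.
\end{remark}

These exceptional steps do no harm to the iterates, as the next theorem shows.

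\begin{theorem}\label{thm:iter}
Let $f$ be as in \eqref{eq:f}, and run \eqref{eq:scheme} from any $u_j$.
\begin{enumerate}[label=(\alph*)]
\item If $p=2$ and $C\epsilon L<1$, then $\|x_k-x^*\|=O(1/k)$ as $k\to\infty$.
\item If $p>2$, there is a constant $c$, depending only on $p$ and $j$, such that
\begin{equation}\label{eq:main}
\|x_k-x^*\|^2\le\frac{c\,\|u_j\|^2}{1+Cp\epsilon\lambda_{\min}k^{p-1}}
\qquad\text{for all}\quad j\le k<\left(\frac{4}{CLp^2\epsilon}\right)^{\frac1{p-2}},
\end{equation}
where $\lambda_{\min}$ is the smallest eigenvalue of $A$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Outline] Appendix \ref{app} contains the complete argument.\\
\textbf{Step 1.}\\
In the continuous energy, replace $Z_t^2$ by $z_kz_{k-1}$. The resulting discrete energy is eventually nonincreasing when $p>2$, and changes by an admissible factor $1+O(k^{-2})$ when $p=2$.

\medskip
\noindent\textbf{Step 2.}\\
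The energy controls $b_kx_k^2$, which gives (a). For $p>2$ it also controls $w_k=\frac12(z_k+z_{k-1})$, and $|x_{k+1}|\le\max(|x_k|,|w_k|)$, except near the two ends of the range.

\medskip
\noindent\textbf{Step 3.}\\
The two ends contain boundedly many steps, each of which costs a bounded factor.
\end{proof}

Walker and Zhang also describe a stable method as one whose distance to $x^*$ is eventually constant. By Theorem \ref{thm:iter}(a) this distance tends to zero, so their part (a) should be understood as $R(M_\infty)=1$, which is the statement their proof establishes.

\section{Numerical Results}
The table compares the two ranges for four parameter choices from \cite[Section 5.1]{wz}. We take $C=1$ and let $L$ be the largest eigenvalue of $A$. The entries are obtained by evaluating $K$ and \eqref{eq:exact}, and involve no simulation.

\begin{center}
\begin{tabular}{@{}ccccc@{}}
\toprule
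$p$ & $L$ & $\delta$ & Last $k$ with $R(M_k)\le1$ & Last $k$ covered by \eqref{eq:main}\\ \midrule
3 & 10 & .01 & 44,440 & 44,444\\
3 & 100 & .01 & 4,440 & 4,444\\
4 & 10 & .01 & 1,578 & 1,581\\
4 & 100 & .01 & 497 & 499\\ \bottomrule
\end{tabular}
\end{center}

The first row satisfies every hypothesis in \cite{wz}. There, at $k=44{,}444<K$, the left side of \eqref{eq:exact} exceeds $177{,}782$ and the right side is $177{,}770$, so $R(M_k)>1$.

\section{Discussion}
The threshold $K$ is the point at which the effective step size $Cp^2\epsilon k^{p-2}$ reaches $4/L$, the stability limit of the St\"ormer-Verlet method. Damping moves the eigenvalue threshold forward by a bounded number of steps, which affects the bound on the iterates only through its constant. We have not tried to optimize this constant.

Walker and Zhang asked whether the discretization retains the rate $O(1/t^p)$ before it diverges. For the explicit-implicit method, our proof gives this rate when $p=2$, and up to iteration $K/2$ when $p>2$ (Remark \ref{rem:rate}). The argument relies on the gradient being linear, and we do not address more general objectives.

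\begin{thebibliography}{99}
\bibitem{dl} V.~Duruisseaux and M.~Leok. Practical perspectives on symplectic accelerated optimization. arXiv:2207.11460, 2022.
\bibitem{elaydi} S.~Elaydi. \emph{An Introduction to Difference Equations}. Third edition, Springer, 2005.
\bibitem{fb} N.~Flammarion and F.~Bach. From averaging to acceleration, there is only a step-size. In \emph{Conference on Learning Theory}, 2015.
\bibitem{hlw} E.~Hairer, C.~Lubich, and G.~Wanner. Geometric numerical integration illustrated by the St\"ormer-Verlet method. \emph{Acta Numerica}, 12:399--450, 2003.
\bibitem{orvieto} A.~Orvieto. An accelerated Lyapunov function for Polyak's heavy-ball on convex quadratics. arXiv:2301.05799, 2023.
\bibitem{polyak} B.~T.~Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Computational Mathematics and Mathematical Physics}, 4(5):1--17, 1964.
\bibitem{su} W.~Su, S.~Boyd, and E.~Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. In \emph{Advances in Neural Information Processing Systems}, pages 2510--2518, 2014.
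\bibitem{usm} K.~Ushiyama, S.~Sato, and T.~Matsuo. Essential convergence rate of ordinary differential equations appearing in optimization. arXiv:2206.02599, 2022.
\bibitem{wz} R.~Walker and E.~Zhang. On the stability of optimization algorithms given by discretizations of the Euler-Lagrange ODE. arXiv:1908.10426, 2019.
\bibitem{wwj} A.~Wibisono, A.~C.~Wilson, and M.~I.~Jordan. A variational perspective on accelerated methods in optimization. \emph{Proceedings of the National Academy of Sciences}, 113(47):E7351--E7358, 2016.
\end{thebibliography}

\appendix
\section{Proof of Theorem \ref{thm:iter}}\label{app}
We work with the scalar recurrence \eqref{eq:scalar}. For $k>j$, put
\begin{equation*}
\theta_k=\frac{a_kb_k}{4},\qquad w_k=\frac{z_k+z_{k-1}}2,\qquad
E_k=p\,z_kz_{k-1}+\Big(k-\frac{p+1}2\Big)b_kx_k^2.
\end{equation*}
This is a discrete form of the energy in \cite{wwj}. The product $z_kz_{k-1}=z_{k-1}^2-b_kx_kz_{k-1}$ supplies the cross term used in \cite{orvieto}. Since $z_k$ and $z_{k-1}$ equal $w_k\mp\frac12b_kx_k$, we have
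\begin{align}
E_k&=p\,w_k^2+\Big(k(1-\theta_k)-\frac{p+1}2\Big)b_kx_k^2,\label{eq:square}\\
x_{k+1}&=(1-a_k-2\theta_k)x_k+a_kw_k.\label{eq:average}
\end{align}
Multiplying $pz_k=kx_{k+1}-(k-p)x_k$ by $z_{k-1}-z_{k+1}=b_kx_k+b_{k+1}x_{k+1}$ gives
\begin{equation}\label{eq:drop}
E_k-E_{k+1}=\frac{p-1}2\big(b_kx_k^2+b_{k+1}x_{k+1}^2\big)+\big(kb_k-(k-p)b_{k+1}\big)x_kx_{k+1}.
\end{equation}

\subsection{$p=2$}
Here $b_k=b_1k$ and $\theta_k=C\epsilon\lambda<1$. By \eqref{eq:square}, there is an $\eta>0$ with $E_k\ge\eta k^2x_k^2$ for all large $k$. Completing the square in $x_{k+1}$ in \eqref{eq:drop}, we get
\begin{equation*}
E_k-E_{k+1}=\frac{b_1}2\big(kx_k^2+2(k+2)x_kx_{k+1}+(k+1)x_{k+1}^2\big)
\ge\frac{b_1}2\Big(k-\frac{(k+2)^2}{k+1}\Big)x_k^2\ge-2b_1x_k^2.
\end{equation*}
Thus $0\le E_{k+1}\le\big(1+\frac{2b_1}{\eta k^2}\big)E_k$ for large $k$. The product of these factors converges, so $E_k$ is bounded and $x_k=O(1/k)$.

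\subsection{$p>2$}
Here $0<\theta_k\le(k/K)^{p-2}<1$ for $k<K$. Let $q=\min(1,p-2)$. Since
\begin{equation*}
\frac{kb_k-(k-p)b_{k+1}}{b_k}=k-(k-p)\Big(1+\frac1k\Big)^{p-1}\longrightarrow1<p-1,
\end{equation*}
we can fix an integer $n>\max(j,2p/q)$, depending only on $p$ and $j$, such that this ratio has absolute value at most $p-1$ for $k\ge n$. As $b_{k+1}\ge b_k$, the right side of \eqref{eq:drop} is then at least $\frac{p-1}2b_k(|x_k|-|x_{k+1}|)^2$. Hence $E_k\le E_n$ for all $k\ge n$.

Let $V_k=(1+b_k)x_k^2$ and $S=x_j^2+z_j^2$. We show that $V_k\le cS$ for $j\le k<K$, where $c$ stands for constants depending only on $p$ and $j$.

\medskip
\noindent\textbf{First steps: $k\le n$.} For these $k<K$ we have $a_k\le p$ and $b_k=4k\theta_k/p\le2n$. There are at most $n$ updates, all with bounded coefficients. So $V_k\le cS$, and also $|E_n|\le cS$ if $n<K$.

\medskip
\noindent\textbf{Main range: $n\le k\le K-n$.} Bernoulli's inequality gives $1-y^{p-2}\ge q(1-y)$ on $[0,1]$, so
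\begin{equation}\label{eq:margin}
k(1-\theta_k)\ge q\,\frac{k(K-k)}K\ge\frac{qn}2\ge p.
\end{equation}
Because $\frac{p+1}2\le\frac34p$, identity \eqref{eq:square} now yields
\begin{equation}\label{eq:control}
p\,w_k^2+\tfrac14k(1-\theta_k)\,b_kx_k^2\le E_k\le E_n\le cS.
\end{equation}
Thus $w_k^2$ and $b_kx_k^2$ are at most $cS$. Inequality \eqref{eq:margin} also says that $\theta_k\le1-a_k$, so \eqref{eq:average} gives
\begin{equation*}
|x_{k+1}|\le(1-a_k)|x_k|+a_k|w_k|\le\max(|x_k|,|w_k|).
\end{equation*}
By induction, $x_k^2\le\max(x_n^2,E_n/p)$ on this range. Therefore $V_k\le cS$.

\medskip
\noindent\textbf{Last steps: $\max(n,K-n)<k<K$.} There are at most $n$ such indices. Eliminating $z$ from \eqref{eq:scalar} gives
\begin{equation*}
x_{k+1}=\Big(2-\frac{p+1}k-4\theta_k\Big)x_k-\Big(1-\frac{p+1}k\Big)x_{k-1}.
\end{equation*}
For $n\le k<K$, both coefficients have absolute value at most $3$, and $b_{k+1}\le3^{p-1}b_{k-1}$. Hence $V_{k+1}\le c\max(V_k,V_{k-1})$. Applying this at most $n$ times proves $V_k\le cS$ for the remaining indices.

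\subsection{Generalizing to $d$-Dimensional $x$}
We add the scalar bounds over the coordinates of Proposition \ref{prop:oned}. For $p=2$ this gives part (a). For $p>2$, the constants do not depend on $\lambda$, the quantities $S$ add up to $\|u_j\|^2$, and $b_k\ge Cp\epsilon\lambda_{\min}k^{p-1}$ in each coordinate. This gives \eqref{eq:main}. \qed

\begin{remark}\label{rem:rate}
For $p>2$ and $n\le k\le K/2$, inequalities \eqref{eq:margin} and \eqref{eq:control} give $kb_kx_k^2\le cS$. The same bound holds for the first steps. Summing over coordinates, we obtain
\begin{equation*}
f(x_k)\le\frac{c\,\|u_j\|^2}{C(\delta k)^p}\qquad\text{for } j\le k\le K/2.
\end{equation*}
\end{remark}

\end{document}
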